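# On the Generalization Ability of Reshuffled Online Algorithms: Instance-Optimal Confidence for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade and Tewari bounded the excess risk of an online algorithm for Lipschitz, strongly convex losses by its average regret plus a worst-case confidence term. We show that averaging the same algorithm over $\ln(1/\delta)$ random orderings of the sample replaces this term, up to lower order corrections, by the optimal one for the distribution at hand. The new term is a Kullback-Leibler modulus of continuity of the risk minimizer. Our bounds hold at finite sample sizes, in every norm, with no smoothness assumption and no dependence on the dimension. We give matching lower bounds and show that a single ordering does not suffice. As a corollary, we sharpen the generalization guarantee for PEGASOS.

## 1 Introduction

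An online algorithm with small regret becomes a batch learner if we feed it a sample $Z_1,\dots,Z_T$ and average its predictions [Cesa-Bianchi et al., 2004]. The quality of the average $\bar{\mathbf w}$ is measured by its excess risk $F(\bar{\mathbf w})-F(\mathbf w^\star)$, where $F(\mathbf w)=\mathbb E[f(\mathbf w;Z)]$ and $\mathbf w^\star$ minimizes $F$.

Suppose the loss $f$ takes values in $[0,B]$ and is $L$-Lipschitz and $\nu$-strongly convex in some norm. Throughout, we write
$$c:=L^2/\nu,\qquad k:=\ln(1/\delta).$$
Kakade and Tewari [2008, Theorem 2] proved that, with probability at least $1-4\ln(T)\delta$,
$$F(\bar{\mathbf w})-F(\mathbf w^\star)\le \frac{\mathrm{Reg}}{T}+\frac{4\sqrt{ck\,\mathrm{Reg}}}{T}+\max\{16c,6B\}\frac kT, \tag{1}$$
where $\mathrm{Reg}$ is the cumulative regret. The last term dominates at high confidence, and it is the same for every distribution.

Our aim is to replace this term by the smallest one that the data distribution $P$ permits. Let $\mathbf w_Q$ be the risk minimizer under another distribution $Q$, and put
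$$\Omega_P(D):=\sup\{F(\mathbf w_Q)-F(\mathbf w^\star):\ \mathrm{KL}(Q\|P)\le D\}.$$
A sample from $P$ imitates one from $Q$ with probability roughly $e^{-T\,\mathrm{KL}(Q\|P)}$. One therefore expects $\Omega_P(k/T)$ to be a lower bound for any learner that works under all distributions.

We show that every low regret algorithm can attain this benchmark. Take an algorithm with regret at most $R$, run it unchanged on $\lceil k\rceil$ random orderings of the same sample, and average all its predictions. With $\widetilde R=R+c(\ln T+18)$ and probability at least $1-\delta$,
$$F(\bar{\mathbf w})-F(\mathbf w^\star)\le \frac{\widetilde R}{T}+\frac{4\sqrt{ck\widetilde R}}{T}+\Omega_P\!\left(\frac kT\right)+\frac{38\,c\,k^{2/3}}{T}. \tag{2}$$
The conversion needs no knowledge of $P$, $L$ or $\nu$. We also prove the following.

- One always has $\Omega_P(k/T)\le ck/T$. So the worst-case constant falls from 16 to 1, which no learner can improve.
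- A weighted version has excess risk at most $\Omega_P(k/T)+O(ck^{2/3}/T)$, with no $\ln T$. At *every* $P$, every learner with the minimax rate in expectation has $(1-\delta)$-quantile at least $\Omega_P(k/T)-O(ck^{2/3}/T)$.
- If each run is stopped halfway, the square root and $k^{2/3}$ terms disappear. The bound becomes $O((R+c)/T)+\Psi_P(2k/T)$, where $\Psi_P$ is a variant of $\Omega_P$ that is a local minimax lower bound up to constants.
- Several orderings are necessary. With $M$ orderings, a term of order $ck/(MT)$ can be unavoidable even when both moduli vanish.

Much of the work since (1) concerns particular algorithms in Euclidean space. Hazan and Kale [2014] and Rakhlin et al. [2012] reduced the $\ln T$ coming from the regret to $\ln\ln T$. Harvey et al. [2019] obtained $O(ck/T)$ for suffix-averaged stochastic gradient descent. Nguyen-Cung and Nguyen [2026] proved that order for empirical risk minimization, removing a logarithm from Klochkov and Zhivotovskiy [2021]. General conversions were developed further by van der Hoeven et al. [2023] for exp-concave losses, again with a worst-case confidence term.

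The sharpest dimension-free confidence term we know for nonsmooth strongly convex problems is that of Zhang et al. [2026], which improves on Liu [2026]. In our notation their Euclidean bound is $O(c/T+\sigma^2k/(\nu T)+ck^2/T^2)$, where $\sigma^2$ bounds the gradient variance in each direction. Their method also handles heavy tails, which ours does not. For Lipschitz, strongly convex losses, our bound with $\Psi_P$ gives their rate in every norm and can be much smaller. On the example in Theorem 9(d), it is $O(1/T)$ at $\delta=e^{-T/32}$, where all the earlier bounds above are of constant order. For convex problems without strong convexity, van Parys [2026] found the exact worst-case failure exponent.

The benchmark $\Omega_P$ comes from Bahadur's theory of efficiency [Bahadur, 1971]. Large deviations of empirical minimizers are classical for a fixed problem as $T\to\infty$ [Kaniovski et al., 1995]. Moduli of continuity as measures of difficulty go back to Donoho and Liu [1991]. Instance-dependent rates in stochastic optimization are studied by Zhu et al. [2016] and Jiang and Pananjady [2026]. Our contribution is a finite-sample bound of this kind, uniform over problems and dimensions, for an arbitrary online algorithm.

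Our main tool is to condition on the failure event and track relative entropy, following Csiszár [1984] and Marton [1986]. We combine this with a bound on how much any algorithm can gain from an imperfectly shuffled sample (Lemma 3). That bound uses the stability of strongly convex minimization [Shalev-Shwartz et al., 2009] and is related to the random order analyses of Shamir [2016] and Sherman et al. [2021]. Averaging over resampled runs is a form of bagging [Breiman, 1996], and Aden-Ali et al. [2023] used exchangeability in a conversion for realizable problems. The main result is Theorem 2, and Section 4 gives its consequences.

## 2 Setting

Let $S$ be a compact convex subset of a normed space and $\mathcal Z$ a standard Borel space. Let $f:S\times\mathcal Z\to\mathbb R$ be bounded and measurable. The bound on $f$ will play no role. We keep the assumption of Kakade and Tewari [2008] and its name.

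**Assumption LIST.** For all $z\in\mathcal Z$, $\mathbf w,\mathbf u\in S$ and $\theta\in[0,1]$:

1. $|f(\mathbf w;z)-f(\mathbf u;z)|\le L\|\mathbf w-\mathbf u\|$.
2. $f(\theta\mathbf w+(1-\theta)\mathbf u;z)\le\theta f(\mathbf w;z)+(1-\theta)f(\mathbf u;z)-\frac\nu2\theta(1-\theta)\|\mathbf w-\mathbf u\|^2$.

For a distribution $Q$ on $\mathcal Z$, let $F_Q(\mathbf w)=\mathbb E_Q f(\mathbf w;Z)$, let $\mathbf w_Q$ be its minimizer, and let $\Delta_Q(\mathbf w)=F_Q(\mathbf w)-F_Q(\mathbf w_Q)$. The map $Q\mapsto\Delta_Q(\mathbf w)$ is convex, being a maximum of linear maps. Strong convexity gives $\Delta_Q(\mathbf w)\ge\frac\nu2\|\mathbf w-\mathbf w_Q\|^2$, that is,
$$L\|\mathbf w-\mathbf w_Q\|\le\sqrt{2c\,\Delta_Q(\mathbf w)}. \tag{3}$$
In particular $\Delta_Q\le2c$. The Lipschitz property and Pinsker's inequality give
$$|(F_P-F_Q)(\mathbf w)-(F_P-F_Q)(\mathbf u)|\le L\|\mathbf w-\mathbf u\|\,\|P-Q\|_1\le L\|\mathbf w-\mathbf u\|\sqrt{2\,\mathrm{KL}(Q\|P)}. \tag{4}$$
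Taking $\mathbf u=\mathbf w_Q$ and using (3), we get
$$|\Delta_P(\mathbf w)-\Delta_P(\mathbf w_Q)-\Delta_Q(\mathbf w)|\le2\sqrt{c\,\Delta_Q(\mathbf w)\,\mathrm{KL}(Q\|P)}. \tag{5}$$
Our two moduli are
$$\Omega_P(D)=\sup_{\mathrm{KL}(Q\|P)\le D}\Delta_P(\mathbf w_Q),\qquad \Psi_P(D)=\sup_{\mathrm{KL}(Q\|P)\le D}\ \sup_{\mathbf w\in S}\ \big(\Delta_P(\mathbf w)-4\Delta_Q(\mathbf w)\big).$$
The second also accounts for approximate minimizers of $F_Q$. Clearly $0\le\Omega_P\le\Psi_P$.

The sample $Z=(Z_1,\dots,Z_T)$ has independent entries with $\mathbb E f(\cdot\,;Z_t)=F$ for all $t$. In the *i.i.d. case* they share a law $P$.

**The conversion.** Fix an integer $M\ge1$ and weights $\alpha_1,\dots,\alpha_T\in[0,1]$ with sum $A>0$. Draw uniform permutations $\pi^1,\dots,\pi^M$ of $\{1,\dots,T\}$, independently of each other and of $Z$. Run $j$ starts the online algorithm afresh and feeds it $Y_t^j=Z_{\pi^j(t)}$. Its prediction $\mathbf w_t^j\in S$ is a measurable function of $Y_1^j,\dots,Y_{t-1}^j$. This function may depend on $j$, so randomized algorithms are covered by conditioning on their seeds. The output is
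$$\bar{\mathbf w}=\frac1{MA}\sum_{j=1}^M\sum_{t=1}^T\alpha_t\mathbf w_t^j.$$
We track the quantities
$$\mathrm{Reg}=\frac1M\sum_j\max_{\mathbf u\in S}\sum_t\alpha_t\big(f(\mathbf w_t^j;Y_t^j)-f(\mathbf u;Y_t^j)\big),\qquad \mathrm{Diff}=\frac1M\sum_{j,t}\alpha_t\big(F(\mathbf w_t^j)-F(\mathbf w^\star)\big).$$
Finally, let $n_t=T-t+1$ be the number of points unseen before round $t$, and let
$$\Lambda=\sum_t\alpha_t\Big(\frac1{n_t}-\frac1T\Big).$$
We always have $\Lambda\le\ln T$. If $\alpha_t=0$ for $t>T/2$, then $\Lambda\le1$.

## 3 A Reshuffled Online to Batch Conversion

The following lemma plays the part that a variance bound plays in the proof of (1). It shows that the square root of the excess risk is Lipschitz in the distribution.

**Lemma 1.** *Under LIST, for all $P$, $Q$ and $\mathbf w\in S$,*
$$\Big|\sqrt{\Delta_P(\mathbf w)}-\sqrt{\Delta_Q(\mathbf w)}\Big|\le\sqrt{c/2}\,\|P-Q\|_1\le\sqrt{c\,\mathrm{KL}(Q\|P)}.$$

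We can now state the main result.

**Theorem 2.** *Assume LIST, $T\ge2$ and $k\ge1$. Fix $R\ge0$, and put $\Gamma=\Lambda+18k/M$ and $\widetilde R=R+c\Gamma$. With probability at least $1-\delta$, either $\mathrm{Reg}>R$ or all of the following hold.*

*(i) In general,*
$$\mathrm{Diff}\le\Big(\sqrt{R+c\min\{k,\Gamma\}}+\sqrt{ck}\Big)^2.$$

*(ii) In the i.i.d. case, if $k\le T$,*
$$\mathrm{Diff}\le\widetilde R+4\sqrt{ck\widetilde R}+A\,\Omega_P(k/T)+38\,c\,k^{2/3}.$$

*(iii) In the i.i.d. case, if $\alpha_t=0$ for $t>T/2$,*
$$\mathrm{Diff}\le8R+20c+\frac{152\,ck}{M}+A\,\Psi_P(2k/T).$$

*In each case, $F(\bar{\mathbf w})-F(\mathbf w^\star)\le\mathrm{Diff}/A$ by convexity.*

The argument for (i) with $M=1$ already yields (1), as we explain after the proof.

### 3.1 Proofs

*Proof of Lemma 1.* Let $r=\|\mathbf w-\mathbf w_P\|$ and $\tau=\|P-Q\|_1$. For $\theta\in(0,1)$, put $\mathbf u=(1-\theta)\mathbf w+\theta\mathbf w_P$. By strong convexity and (4),
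$$\theta\Delta_P(\mathbf w)+\tfrac\nu2\theta(1-\theta)r^2\le F_P(\mathbf w)-F_P(\mathbf u)\le\Delta_Q(\mathbf w)+L\theta r\tau.$$
Dividing by $\theta$ and maximizing over $r$ gives
$$\Delta_P(\mathbf w)\le\frac{\Delta_Q(\mathbf w)}\theta+\frac{c\tau^2}{2(1-\theta)}.$$
The infimum over $\theta$ is $(\sqrt{\Delta_Q(\mathbf w)}+\tau\sqrt{c/2})^2$. Exchanging $P$ and $Q$ completes the first inequality. The second is Pinsker's. $\square$

We need three more lemmas, all proved in the appendix. The first concerns a fixed data set in a nearly uniform order. It says that the empirical minimizer stays nearly optimal for the next point. We identify a distribution on indices with the corresponding mixture of data points.

**Lemma 3.** *Fix $z_1,\dots,z_T$, and let $\widehat{\mathbf w}$ minimize $\sum_if(\cdot\,;z_i)$. Let $\pi$ be a random permutation whose law has relative entropy $\kappa$ with respect to the uniform law. Let $q_t$ be the law of $\pi(t)$ given $\pi(1),\dots,\pi(t-1)$. Then*
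$$\sum_t\alpha_t\,\mathbb E\,\Delta_{q_t}(\widehat{\mathbf w})\le c(\Lambda+18\kappa).$$

**Lemma 4.** *For all $D,x\ge0$:*

*(a) $\Omega_P(D)\le cD$.*

*(b) $\Omega_P(D+x)\le\Omega_P(D)+3cx$ and $\Psi_P(D+x)\le\Psi_P(D)+12cx$.*

*(c) If $\mathrm{Var}_P(f(\mathbf w;Z)-f(\mathbf w_P;Z))\le b\,\Delta_P(\mathbf w)$ for all $\mathbf w$, then $\Psi_P(D)\le6bD+3cD^2$.*

The last lemma is a weighted form of a known regret bound [Kakade and Shalev-Shwartz, 2008]. Linear weights were used for the same purpose by Lacoste-Julien et al. [2012]. *Follow the leader* (FTL) plays a minimizer of $\sum_{s<t}\alpha_sf(\cdot\,;z_s)$ at round $t$.

**Lemma 5.** *Over $n$ rounds, the weighted regret of FTL is at most $c$ when $\alpha_t=t/n$, and at most $\frac c2(1+\ln n)$ when $\alpha_t=1$.*

*Proof of Theorem 2.* Let $\mathbb P$ be the joint law of the sample and the permutations. Let $\mathcal B$ be the event that $\mathrm{Reg}\le R$ and $\mathrm{Diff}$ exceeds the smallest applicable bound. Suppose $\mathbb P(\mathcal B)>\delta$, and let $\mu=\mathbb P(\cdot\mid\mathcal B)$. Then
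$$\mathrm{KL}(\mu\|\mathbb P)=\ln\frac1{\mathbb P(\mathcal B)}\le k,\qquad \mathbb E_\mu\mathrm{Reg}\le R.$$
We show that $\mathbb E_\mu\mathrm{Diff}$ obeys every applicable bound, which contradicts the definition of $\mathcal B$.

For random variables $X_t^j$, write
$$\langle X_t\rangle=\frac1M\sum_{j,t}\alpha_t\,\mathbb E_\mu X_t^j,$$
and suppress the run index $j$. Within a run, let $\mathcal H_t$ be the $\sigma$-field generated by $(\pi(s),Y_s)_{s<t}$. We use four distributions:

- $U_t$ is uniform on the $n_t$ unseen indices.
- $q_t$ is the $\mu$-law of $\pi(t)$ given the whole sample $Z$ and $\pi(1),\dots,\pi(t-1)$.
- $Q_t$ is the $\mu$-law of $Y_t$ given $\mathcal H_t$.
- $P_t$ is the $\mathbb P$-law of $Y_t$ given $\mathcal H_t$.

The distribution $P_t$ is a mixture of the laws of the unseen $Z_i$. Hence $F_{P_t}=F$, and $P_t=P$ in the i.i.d. case.

*Step 1: dividing the entropy among the runs.* Let $\kappa_j$ be the $\mu$-expected relative entropy, with respect to the uniform law, of the $\mu$-law of $\pi^j$ given $Z$. Under $\mathbb P$ the permutations are independent and uniform given $Z$. Relative entropy with respect to a product measure is superadditive, so the chain rule gives $\sum_j\kappa_j\le k$.

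Now apply the chain rule within a run, once to $\pi$ given $Z$ and once to the sequence $(\pi(t),Y_t)_t$. Using data processing and $\alpha_t\le1$, we obtain
$$\langle\mathrm{KL}(q_t\|U_t)\rangle\le\frac1M\sum_j\kappa_j\le\frac kM,\qquad\langle\mathrm{KL}(Q_t\|P_t)\rangle\le k. \tag{6}$$

*Step 2: using the regret.* Let $\widehat{\mathbf w}$ minimize $\sum_if(\cdot\,;Z_i)$. Comparing each run with $\widehat{\mathbf w}$ gives
$$R\ge\langle f(\mathbf w_t;Y_t)-f(\widehat{\mathbf w};Y_t)\rangle=\langle\Delta_{q_t}(\mathbf w_t)-\Delta_{q_t}(\widehat{\mathbf w})\rangle.$$
Lemma 3, applied to each run conditionally on $Z$, therefore yields
$$\langle\Delta_{q_t}(\widehat{\mathbf w})\rangle\le c\Gamma\le\widetilde R,\qquad\langle\Delta_{q_t}(\mathbf w_t)\rangle\le\widetilde R. \tag{7}$$
The prediction $\mathbf w_t$ is $\mathcal H_t$-measurable, and $F_{Q_t}=\mathbb E_\mu[F_{q_t}\mid\mathcal H_t]$. Convexity of $\Delta_Q$ in $Q$ then gives
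$$\langle\Delta_{Q_t}(\mathbf w_t)\rangle\le\widetilde R. \tag{8}$$
Comparing with $\mathbf w^\star$ instead gives $\langle\Delta_{Q_t}(\mathbf w_t)\rangle\le R+\langle\Delta_{Q_t}(\mathbf w^\star)\rangle$. By Lemma 1, $\Delta_{Q_t}(\mathbf w^\star)\le c\,\mathrm{KL}(Q_t\|P_t)$. So we also have
$$\langle\Delta_{Q_t}(\mathbf w_t)\rangle\le R+ck. \tag{9}$$

*Step 3: proof of (i).* By Lemma 1, Minkowski's inequality and (6),
$$\sqrt{\mathbb E_\mu\mathrm{Diff}}=\langle\Delta_{P_t}(\mathbf w_t)\rangle^{1/2}\le\langle\Delta_{Q_t}(\mathbf w_t)\rangle^{1/2}+\sqrt{ck}.$$
Substituting (8) and (9) proves (i).

*Step 4: the law of a typical unseen point.* From now on the sample is i.i.d. Let $\bar Q_t$ be the average of the $\mu$-laws of $Y_t,\dots,Y_T$ given $\mathcal H_t$. Then $F_{\bar Q_t}=\mathbb E_\mu[F_{U_t}\mid\mathcal H_t]$, so
$$\mathbb E_\mu\Delta_{\bar Q_t}(\mathbf w_t)\le\mathbb E_\mu\Delta_{U_t}(\mathbf w_t). \tag{10}$$
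Put $p_t=\mathbb P(\mathcal B\mid\mathcal H_t)$ and $\xi_t=\max\{0,\ln(\delta/p_t)\}$. Given $\mathcal H_t$, the $\mu$-law of $(Y_t,\dots,Y_T)$ has density at most $1/p_t$ with respect to $P^{n_t}$. Its relative entropy is thus at most $\ln(1/p_t)\le k+\xi_t$. Also, for $x\ge0$,
$$\mu(\xi_t>x)=\frac{\mathbb E_{\mathbb P}\big[p_t\mathbf 1\{p_t<\delta e^{-x}\}\big]}{\mathbb P(\mathcal B)}\le e^{-x}.$$
By superadditivity and convexity of relative entropy, we conclude that
$$\mathrm{KL}(\bar Q_t\|P)\le\frac{k+\xi_t}{n_t}\quad\mu\text{-a.s.},\qquad\mathbb E_\mu\xi_t\le1. \tag{11}$$

*Step 5: proof of (iii).* For $t\le T/2$ we have $n_t\ge T/2$. The definition of $\Psi_P$, (11) and Lemma 4(b) give
$$\Delta_P(\mathbf w_t)\le4\Delta_{\bar Q_t}(\mathbf w_t)+\Psi_P(2k/T)+24c\,\xi_t/T.$$
By (10), Lemma 1, (6) and (7),
$$\langle\Delta_{\bar Q_t}(\mathbf w_t)\rangle\le\langle\Delta_{U_t}(\mathbf w_t)\rangle\le2\langle\Delta_{q_t}(\mathbf w_t)\rangle+2c\langle\mathrm{KL}(q_t\|U_t)\rangle\le2\widetilde R+\frac{2ck}M.$$
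Since $A\le T/2$, it follows that
$$\mathbb E_\mu\mathrm{Diff}\le8\widetilde R+\frac{8ck}M+A\,\Psi_P(2k/T)+12c.$$
As $\Lambda\le1$, this proves (iii).

*Step 6: a point of small risk near $\widehat{\mathbf w}$.* Assume $k\le T$, and let $s=\lceil T/(4k^{1/3})\rceil$, so that $s\le T/2$. For the analysis only, add one more independent uniform permutation. Along it, run FTL for $s$ rounds with weights $t/s$. We mark the objects of this extra run by primes.

The event $\mathcal B$ does not involve the extra permutation, so $q_t'=U_t'$. Step 4 applies to this run without change. Lemma 3 with $\kappa=0$, Lemma 5 and the comparison in Step 2 give
$$\sum_{t\le s}\frac ts\,\mathbb E_\mu\Delta_{U_t'}(\widehat{\mathbf w})\le c,\qquad\sum_{t\le s}\frac ts\,\mathbb E_\mu\Delta_{U_t'}(\mathbf w_t')\le2c.$$
The weights sum to at least $s/2$. Hence some deterministic $\ell\le s$ satisfies
$$\mathbb E_\mu\big[\Delta_{U_\ell'}(\widehat{\mathbf w})+\Delta_{U_\ell'}(\mathbf w_\ell')\big]\le6c/s.$$
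Let $\mathbf v=\mathbf w_{\bar Q_\ell'}$. We pass from $\mathbf v$ to $\widehat{\mathbf w}$ through $\mathbf w_\ell'$ and $\mathbf w_{U_\ell'}$. By (3) and (10),
$$L^2\,\mathbb E_\mu\|\mathbf v-\widehat{\mathbf w}\|^2\le6c\,\mathbb E_\mu\big[\Delta_{\bar Q_\ell'}(\mathbf w_\ell')+\Delta_{U_\ell'}(\mathbf w_\ell')+\Delta_{U_\ell'}(\widehat{\mathbf w})\big]\le\frac{72c^2}s\le\frac{288\,c^2k^{1/3}}T. \tag{12}$$
By (11), $\Delta_P(\mathbf v)\le\Omega_P\big((k+\xi_\ell')/(T-s)\big)$. Lemma 4(b) and the bound $ks/T\le k^{2/3}/4+1$ now give
$$\mathbb E_\mu\Delta_P(\mathbf v)\le\Omega_P(k/T)+3c\,\frac{ks/T+1}{T-s}\le\Omega_P(k/T)+\frac{14\,ck^{2/3}}T. \tag{13}$$

*Step 7: proof of (ii).* Return to the $M$ actual runs. Inequality (4) holds for every pair of points, so pathwise
$$\Delta_P(\mathbf w_t)\le\Delta_P(\mathbf v)+\Delta_{Q_t}(\mathbf w_t)+L\|\mathbf w_t-\mathbf v\|\sqrt{2\,\mathrm{KL}(Q_t\|P)}.$$
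We pass from $\mathbf w_t$ to $\mathbf v$ through $\mathbf w_{q_t}$ and $\widehat{\mathbf w}$. By (3), (7), (12) and $A\le T$,
$$\langle L^2\|\mathbf w_t-\mathbf v\|^2\rangle^{1/2}\le2\sqrt{2c\widetilde R}+\sqrt{288}\,c\,k^{1/6}.$$
Apply $\langle\cdot\rangle$ to the pathwise inequality, and use Cauchy-Schwarz with (6), (8) and (13). The result is
$$\mathbb E_\mu\mathrm{Diff}\le A\,\Omega_P(k/T)+14ck^{2/3}+\widetilde R+4\sqrt{ck\widetilde R}+24ck^{2/3},$$
which is (ii). $\square$

**Remark (recovering (1)).** The proof uses only that $\mathbb P(\mathcal B)>\delta$ and $\mathbb E_\mu\mathrm{Reg}\le R$. Fix $\eta>0$, let $\mathrm{Reg}_+=\max\{\mathrm{Reg},0\}$, and take $\mathcal B$ to be the event
$$\mathrm{Diff}>(1+\eta)(\mathrm{Reg}_++ck)+(1+1/\eta)ck.$$
Step 3 with (9) and $R=\mathbb E_\mu\mathrm{Reg}_+$ shows that $\mathbb P(\mathcal B)\le\delta$. This part of the argument is equally valid for one run in the given order.

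With unit weights, $\mathrm{Reg}\le2cT$. A union bound over $\eta=2^{-i}$, $0\le i\le\lceil\log_2\sqrt{2T}\rceil$, then gives
$$\mathrm{Diff}\le\mathrm{Reg}_++\tfrac52\sqrt{ck\,\mathrm{Reg}_+}+4ck$$
with probability at least $1-4\ln(T)\delta$, for $T\ge3$.

## 4 Applications

In this section the sample is i.i.d. with law $P$, $T\ge2$ and $1\le k\le T$.

### 4.1 Learning with an Instance-Optimal Confidence Term

With unit weights, Theorem 2 asks nothing of the algorithm beyond an ordinary regret bound.

**Corollary 6.** *Assume LIST and $M\ge k$. Suppose the algorithm has regret at most $R\ge0$ on every sequence of length at most $T$. If we average complete runs, then with probability at least $1-\delta$ both (2) and*
$$\Delta_P(\bar{\mathbf w})\le\frac1T\Big(\sqrt{R+c\ln T+18c}+\sqrt{ck}\Big)^2$$
*hold. If we stop each run after $\lfloor T/2\rfloor$ rounds, then with probability at least $1-\delta$,*
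$$\Delta_P(\bar{\mathbf w})\le\frac{24R+516c}T+\Psi_P(2k/T).$$

*Proof.* In the first case, $A=T$ and $\Gamma\le\ln T+18$. In the second, $A\ge T/3$. $\square$

Linear weights remove the logarithm of $T$. The resulting learner has no tuning parameter other than $M$.

**Corollary 7.** *Assume LIST. Run FTL for $n=\lfloor T/2\rfloor$ rounds with weights $t/n$ on each of $M\ge k$ orderings. Then $\mathbb E\Delta_P(\bar{\mathbf w})\le4c/T$, and with probability at least $1-\delta$,*
$$\Delta_P(\bar{\mathbf w})\le\min\left\{\Omega_P\!\left(\frac kT\right)+\frac{304\,ck^{2/3}}T,\ \ \Psi_P\!\left(\frac{2k}T\right)+\frac{720\,c}T\right\}.$$

*Proof.* Lemma 5 gives $\mathrm{Reg}\le c$. Apply Theorem 2 with $R=c$, noting that $A\ge T/4$ and $\widetilde R\le20c$. The bound in expectation follows from $\mathbb E\,\mathrm{Diff}\le\mathbb E\,\mathrm{Reg}$. $\square$

By Lemma 4(c), the second entry of the minimum is $O(c/T+bk/T+ck^2/T^2)$. If $\mathrm{Var}(f(\mathbf w;Z)-f(\mathbf w^\star;Z))\le\sigma^2\|\mathbf w-\mathbf w^\star\|^2$, we may take $b=2\sigma^2/\nu$. This gives the directional variance rate quoted in the introduction.

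### 4.2 High Probability Bound for Reshuffled PEGASOS

Consider examples $z=(x,y)$ with $\|x\|_2\le\varrho$ and $y\in\{\pm1\}$. The SVM loss is
$$f(\mathbf w;z)=\frac\lambda2\|\mathbf w\|_2^2+[1-y(\mathbf w\cdot x)]_+.$$
On the ball of radius $1/\sqrt\lambda$, it satisfies LIST with $\nu=\lambda$ and $L=\sqrt\lambda+\varrho$. Over $n\ge3$ rounds, PEGASOS has regret at most $L^2\ln(n)/\lambda$ [Shalev-Shwartz et al., 2007, Theorem 1]. Let $\sigma^2$ be the largest eigenvalue of $\mathbb E[xx^\top]$.

**Corollary 8.** *Let $T\ge6$. Average the first $\lfloor T/2\rfloor$ iterates of* PEGASOS *over $M\ge k$ random orderings. With probability at least $1-\delta$,*
$$F(\bar{\mathbf w})-F(\mathbf w^\star)\le\frac{L^2(24\ln T+516)}{\lambda T}+\frac{24\sigma^2k}{\lambda T}+\frac{12L^2k^2}{\lambda T^2}.$$

*Proof.* The regularizer is deterministic and the hinge loss is 1-Lipschitz. So the variance in Lemma 4(c) is at most $\sigma^2\|\mathbf w-\mathbf w^\star\|_2^2$, and $b=2\sigma^2/\lambda$ is admissible. Apply Theorem 2(iii) with $A\ge T/3$. $\square$

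For isotropic features in $d$ dimensions, $\sigma^2\le L^2/d$. The coefficient of $k/T$ is then smaller than in (1) by a factor of order $d$.

### 4.3 Optimality

A *learner* is any possibly randomized map from samples to $S$. We write $\widetilde{\mathbf w}$ for its output. The Hellinger affinity of two distributions is $\int\sqrt{dP\,dQ}$.

**Theorem 9.**

*(a) (The modulus $\Omega_P$.) Assume LIST and $k\ge8$. Suppose a learner using $T$ samples satisfies $\mathbb E_Q\Delta_Q(\widetilde{\mathbf w})\le Kc/T$ for all $Q$. Then under every $P$, with probability greater than $\delta$,*
$$\Delta_P(\widetilde{\mathbf w})\ge\Omega_P(k/T)-(4+2\sqrt K)\,ck^{2/3}/T.$$

*(b) (The modulus $\Psi_P$.) Assume LIST and $0<D\le1/128$. For every $P$ there are distributions $P_+$ and $P_-$ over $2L$-Lipschitz, $\nu$-strongly convex losses, each with affinity at least $1-64D$ to $P$, with the following property. Under one of them, any given learner using $N$ samples has excess risk at least $\Psi_P(D)/4$ with probability at least $\frac14e^{-256DN}$.*

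*(c) (The constant 1.) Let $k\to\infty$ with $k/T\to0$. There are pairs of one-dimensional LIST problems such that, on one of the pair, any given learner has excess risk at least $(1-o(1))ck/T$ with probability greater than $\delta$.*

*(d) (The number of orderings.) There is a LIST problem with $c=4$ and $\Psi_P(1/16)=0$ for which the following holds. For every $M$ and every $k\le T/32$, some online algorithm has regret at most $2\ln T+4$ on all sequences of length at most $T$. Yet with probability greater than $\delta$, every convex combination of its predictions in $M$ runs has excess risk at least $\lfloor k/(2M)\rfloor/(16T)$.*

The proof is in the appendix. The learner of Corollary 7 satisfies the hypothesis of (a) with $K=4$. Among such learners, the best $(1-\delta)$-quantile of the excess risk at each $P$ is therefore
$$\Omega_P(k/T)\pm O(ck^{2/3}/T),$$
and one learner attains it for all $P$ at once.

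Part (b) remains informative when $\Omega_P(k/T)$ is below this remainder. For $3\le k\le T/256$, take $D=2k/T$ and $N\le T/1024$. The failure probability in (b) then exceeds $\delta$. So $\Psi_P(2k/T)$ is a local minimax lower bound, up to constant factors in the risk, the sample size and $L$.

These optimality claims concern the confidence term. The additive $c/T$ is a worst-case quantity, and we do not know whether the exponent $2/3$ in the remainder is best possible.

## Appendix

*Proof of Lemma 3.* Let $U_t$ be uniform on the unseen indices, and define
$$N_t=\Delta_{U_t}(\widehat{\mathbf w}),\qquad x_t=\mathbb EN_t,\qquad d_t^2=c\,\mathbb E\,\mathrm{KL}(q_t\|U_t).$$
Then $x_1=0$, and the chain rule gives $\sum_td_t^2=c\kappa$.

Fix $t<T$. Write $n=n_t$, $\mathbf u=\mathbf w_{U_t}$ and $X_i=f(\widehat{\mathbf w};z_i)-f(\mathbf u;z_i)$. The mean of $X_i$ under $U_t$ is $N_t$, and $|X_i|\le\sqrt{2cN_t}$ by (3). Since $(n-1)F_{U_{t+1}}=nF_{U_t}-f(\cdot\,;z_{\pi(t)})$, we have
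$$N_{t+1}=N_t+\frac{N_t-X_{\pi(t)}}{n-1}+\Delta_{U_{t+1}}(\mathbf u),$$
$$\Delta_{U_{t+1}}(\mathbf u)\le\max_{r\ge0}\frac{Lr-n\nu r^2/2}{n-1}=\frac c{2n(n-1)}.$$
By Pinsker's inequality, the conditional expectation of $N_t-X_{\pi(t)}$ given the past is at most $2\sqrt{cN_t\,\mathrm{KL}(q_t\|U_t)}$. By Cauchy-Schwarz, its expectation is at most $2d_t\sqrt{x_t}$. Setting $\beta_t=\frac c2(\frac1{n_t}-\frac1T)$, we obtain
$$x_{t+1}\le\Big(\sqrt{x_t}+\frac{d_t}{T-t}\Big)^2+\beta_{t+1}-\beta_t.$$
Let $y_t=\sum_{s<t}d_s/(T-s)$. Induction gives $\sqrt{x_t}\le\sqrt{\beta_t}+y_t$, because
$$(\sqrt{\beta_t}+y_{t+1})^2+\beta_{t+1}-\beta_t\le(\sqrt{\beta_{t+1}}+y_{t+1})^2.$$

The dual Hardy inequality states that $\sum_{n\ge1}(\sum_{i\ge n}a_i/i)^2\le4\sum_ia_i^2$ [Hardy et al., 1952, Chapter IX]. Taking $a_i=d_{T-i}$ for $i<T$, and $a_i=0$ otherwise, gives $\sum_ty_t^2\le4c\kappa$.

By Lemma 1, $(\mathbb E\Delta_{q_t}(\widehat{\mathbf w}))^{1/2}\le\sqrt{x_t}+d_t\le\sqrt{\beta_t}+y_t+d_t$. Minkowski's inequality and $\alpha_t\le1$ now yield
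$$\sum_t\alpha_t\,\mathbb E\Delta_{q_t}(\widehat{\mathbf w})\le\Big(\sqrt{c\Lambda/2}+3\sqrt{c\kappa}\Big)^2\le c(\Lambda+18\kappa).\qquad\square$$

*Proof of Lemma 4.* Part (a) is Lemma 1 at $\mathbf w=\mathbf w_Q$.

(b) Let $x>0$ and $\mathrm{KL}(Q\|P)\le D+x$. Put $\gamma=x/(D+x)$ and $Q'=(1-\gamma)Q+\gamma P$, so that $\mathrm{KL}(Q'\|P)\le D$. Since $\|Q-Q'\|_1=\gamma\|Q-P\|_1$, Lemma 1 gives
$$\Delta_{Q'}(\mathbf w_Q)\le c\gamma^2(D+x)=c\gamma x.$$
Applying (5) to $Q'$, and using $\gamma D\le x$,
$$\Delta_P(\mathbf w_Q)\le\Omega_P(D)+c\gamma x+2c\sqrt{\gamma xD}\le\Omega_P(D)+3cx.$$

For $\Psi_P$, fix $\mathbf w$ and write $p=\sqrt{\Delta_P(\mathbf w)}$ and $q=\sqrt{\Delta_Q(\mathbf w)}$. As $\Psi_P\ge0$, we may assume $p\ge2q$. Then $p^2-q^2\le3(p-q)^2\le3c(D+x)$ by Lemma 1. Convexity gives $\Delta_{Q'}(\mathbf w)\le q^2+\gamma(p^2-q^2)\le q^2+3cx$. Hence $p^2-4q^2\le\Psi_P(D)+12cx$.

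(c) We use the transportation form of Bernstein's inequality [Boucheron et al., 2013, Chapters 2 and 4]. If $|X-\mathbb E_PX|\le H$ and $\mathrm{KL}(Q\|P)\le D$, then
$$\mathbb E_PX-\mathbb E_QX\le\sqrt{2D\,\mathrm{Var}_PX}+HD/3.$$
Take $X=f(\mathbf w;Z)-f(\mathbf w_P;Z)$, and write $\Delta=\Delta_P(\mathbf w)$, $V=\mathrm{Var}_PX$ and $r=\|\mathbf w-\mathbf w_P\|$. Since $\mathbb E_QX\le\Delta_Q(\mathbf w)$,
$$\Delta-\Delta_Q(\mathbf w)\le\sqrt{2DV}+\tfrac23LrD. \tag{14}$$
By the variance hypothesis and (3), the right side is at most $y\sqrt\Delta$, where $y=\sqrt{2bD}+\frac23D\sqrt{2c}$. Therefore
$$\Delta-4\Delta_Q(\mathbf w)\le4y\sqrt\Delta-3\Delta\le\tfrac43y^2\le6bD+3cD^2.\qquad\square$$

*Proof of Lemma 5.* Let $\Phi_t=\sum_{s\le t}\alpha_sf(\cdot\,;z_s)$ and $A_t=\sum_{s\le t}\alpha_s$. The regret telescopes to $\sum_tg_t$, where $g_t=\Phi_t(\mathbf w_t)-\Phi_t(\mathbf w_{t+1})$.

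Let $r=\|\mathbf w_t-\mathbf w_{t+1}\|$ and $\mathbf u=(1-\theta)\mathbf w_t+\theta\mathbf w_{t+1}$. Since $\mathbf w_t$ minimizes $\Phi_{t-1}$,
$$\theta g_t+\tfrac12A_t\nu\theta(1-\theta)r^2\le\Phi_t(\mathbf w_t)-\Phi_t(\mathbf u)\le\alpha_tL\theta r.$$
Divide by $\theta$, let $\theta\to0$ and maximize over $r$. This gives $g_t\le c\alpha_t^2/(2A_t)$. The bound is at most $c/n$ for linear weights and equals $c/(2t)$ for unit weights. $\square$

*Proof of Theorem 9.* (a) This is Bahadur's change of measure argument. Let $\gamma=k^{-1/3}\le\frac12$ and $D=((1-\gamma)k-1)/T>0$. Since $3(k^{2/3}+1)<4k^{2/3}$, Lemma 4(b) provides $Q$ with
$$\mathrm{KL}(Q\|P)\le D,\qquad\Delta_P(\mathbf w_Q)\ge\Omega_P(k/T)-4ck^{2/3}/T.$$
By Markov's inequality, the event $\mathcal E=\{\Delta_Q(\widetilde{\mathbf w})\le Kc/(\gamma T)\}$ has probability at least $1-\gamma$ under $Q$. Let $p$ be its probability under $P$. Data processing gives $TD\ge(1-\gamma)\ln(1/p)-\ln2$, so $p>\delta$. On $\mathcal E$, inequality (5) gives
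$$\Delta_P(\widetilde{\mathbf w})\ge\Delta_P(\mathbf w_Q)-2\sqrt K\,ck^{2/3}/T.$$

(b) We may assume $\Psi_P(D)>0$. Choose $\mathbf w$ and $Q$ with $\mathrm{KL}(Q\|P)\le D$ and $\Delta-4\Delta_Q(\mathbf w)\ge\Psi_P(D)/2$, in the notation of (14). There are two cases.

Suppose $\Delta\ge32LrD$. Then (14) and $\Delta_Q(\mathbf w)<\Delta/4$ imply $V\ge\Delta^2/(8D)$. The function $h=2\Delta(X-\Delta)/V$ satisfies
$$|h|\le1,\qquad\mathbb E_Ph=0,\qquad\mathbb E_Ph^2\le32D,\qquad\mathbb E_P[hX]=2\Delta.$$
In this case set $dP_\pm=(1\pm h)\,dP$.

Suppose instead that $\Delta<32LrD$. Put $\rho=2\Delta/(Lr)<64D$, and take a linear functional $\varphi$ of norm one with $\varphi(\mathbf w-\mathbf w^\star)=r$. Let $P_\pm$ draw a loss from $P$ with probability $1-\rho$, and otherwise return the loss $F\pm L\varphi$.

In both cases, the pairwise affinities of $P$, $P_+$ and $P_-$ are at least $1-64D$. Moreover $F_{P_\pm}=F\pm G$ for a function $G$ with $G(\mathbf w)-G(\mathbf w^\star)=2\Delta$. For every $\mathbf u\in S$,
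$$\Delta_{P_+}(\mathbf u)+\Delta_{P_-}(\mathbf u)\ge2F(\mathbf u)-F_{P_+}(\mathbf w^\star)-F_{P_-}(\mathbf w)\ge\Delta\ge\Psi_P(D)/2.$$
So no output has excess risk below $\Psi_P(D)/4$ under both distributions. By Le Cam's inequality [Tsybakov, 2009, Chapter 2], the two failure probabilities sum to at least half the squared affinity of $P_+^N$ and $P_-^N$. This is at least $\frac12(1-64D)^{2N}\ge\frac12e^{-256DN}$.

(c) Fix $\gamma\in(0,1)$. Put $\theta=\sqrt{2(1-\gamma)k/T}$ and $\rho=L\theta/(\nu(1+\theta))$. On $S=[-\rho,\rho]$, with $z\in\{\pm1\}$, the loss
$$f(w;z)=\frac{\nu w^2}2-\frac{Lzw}{1+\theta}$$
satisfies LIST. Let $P_\pm$ have mean $\pm\theta$, so that the minimizers are $\pm\rho$. Under $P_+$, any output $\widetilde w\le0$ has excess risk at least $\nu\rho^2/2=(1-\gamma-o(1))ck/T$.

By symmetry, assume that $\widetilde w\le0$ has probability at least $\frac12$ under fair signs. By Chebyshev's inequality, with probability at least $\frac14$ we have both $\widetilde w\le0$ and $|\sum_tZ_t|\le2\sqrt T$. On that event, the likelihood ratio of $P_+^T$ to fair signs is at least
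$$(1-\theta^2)^{T/2}\Big(\frac{1-\theta}{1+\theta}\Big)^{\sqrt T}=e^{-(1-\gamma+o(1))k}.$$
Hence the probability of $\widetilde w\le0$ under $P_+$ eventually exceeds $\delta$. Now let $\gamma\to0$ slowly.

(d) Take $S=[0,1]$ and $f(w;z)=zw+w^2/2$ with $z\in\{\pm1\}$, so that $L=2$ and $\nu=1$. Let $P(Z=-1)=\frac14$. Then $\Delta_P(w)=w/2+w^2/2$. If $\mathrm{KL}(Q\|P)\le\frac1{16}$, Pinsker's inequality gives $\mathbb E_QZ\ge\frac18$, and so $4\Delta_Q\ge\Delta_P$. Thus $\Psi_P(1/16)=0$.

Let $\ell=\lfloor k/(2M)\rfloor$ and $\rho=\ell/(8T)\le\frac18$. The algorithm plays $1$ until it has seen either one value $+1$ or $\ell$ values $-1$. It then starts unweighted FTL afresh, on $[0,1]$ in the first case and on $[\rho,1]$ in the second.

We bound its regret against a comparator $u$. Each initial round with $z=-1$ contributes $-(1-u)^2/2$, and an initial round with $z=+1$ contributes at most $\frac32$. By Lemma 5, the FTL phase contributes at most $2+2\ln T$ against comparators in its own domain. In the second case, a comparator $u<\rho$ adds at most $2\rho T=\ell/4$. This is offset by the initial gain of at least $\frac\ell2(\frac78)^2$. So the regret is at most $2\ln T+4$.

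Given the orderings, the first $\ell$ rounds of all runs involve at most $\ell M$ sample points. These all equal $-1$ with probability at least $4^{-\ell M}>\delta$. In that event every prediction is at least $\rho$, so every convex combination has excess risk at least $\rho/2=\ell/(16T)$. $\square$
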